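# Covariance Estimation for Matrix-valued Data Observed on an Arbitrary Set of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gridded measurements rarely fill their grid, yet a separable covariance can be learned even at cells that are never observed. We ask how well, for Gaussian $p\times q$ matrices with bandable row and column factors and an arbitrary fixed set $\Omega$ of observed entries. The minimax risk has two parts. The first depends on how often two rows, or two columns, are seen together. The second depends on the electrical network in which each observed entry joins its row to its column. Under the matrix $\ell_1$ norm we determine the risk up to constants for every $\Omega$. Its network part is the cover time of the random walk on the network divided by $|\Omega|$, capped at one. Whenever this ratio is bounded we also determine the Frobenius risk, whose network part is the average effective resistance. Under the spectral norm our bounds differ by at most a logarithmic factor, in the first part only. As consequences, we find rate-optimal designs for a given number of sensors, and we show that one $p\times p$ matrix seen on a diagonal strip of width $w$ permits consistent estimation of the whole covariance exactly when $w\gg p^{1/3}$.

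## 1 Introduction

Environmental and imaging data are often indexed by a rectangular grid of which only a part is recorded. Stations are absent over oceans, instruments scan narrow swaths, and sensors fail. The same cells tend to be missing in every replicate, so further replicates do not reveal them.

For complete data, Zhang, Shen and Kong (2023) model the covariance of a $p\times q$ matrix as a Kronecker product $\Sigma_2^*\otimes\Sigma_1^*$ of two bandable factors. They extend the theory for vectors of Bickel and Levina (2008) and Cai, Zhang and Zhou (2010), and prove a minimax lower bound. To apply their method to temperature anomalies, they cut a $15\times68$ rectangle out of a larger, irregular region of recorded sites and discard the remainder. Under their model, however, sites outside a rectangle carry information about the factors, and the factors determine the covariance at sites that were never recorded. This suggests a question. *Given the set of observed cells, how accurately can the covariance of the whole grid be estimated?*

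Existing theory does not say. For vectors, Lounici (2014) treats coordinates that are missing independently. Cai and Zhang (2016) allow general patterns for bandable matrices. Their rate is expressed through the smallest number of joint observations of two coordinates, and is optimal for the worst pattern with that number. On an irregular region that number may be zero. For matrix data, Allen and Tibshirani (2010) and Lu, Andrews and Browne (2026) develop EM algorithms, and Zhou (2024) proves upper bounds under a mask with independent entries.

A second line of work concerns means. The variance of a least squares contrast in an incomplete two-way layout is an effective resistance (Tjur, 1991; see also Jochmans and Weidner, 2019). Chen, Xi and Yu (2024) show that this resistance governs the minimax error for a single entry of an additive mean matrix under arbitrary sampling. Hendrickx, Olshevsky and Saligrama (2020) use least squares on logarithms to complete rank-one matrices.

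We answer the question for Gaussian data, pattern by pattern and for all $n,p,q\ge1$. Correlations turn out to be a local problem, governed by the overlaps of nearby rows or columns. Variances are a global problem, because a scale must be passed from row to column to row through observed cells. We show that doing this uniformly over the grid costs, up to constants, the squared maximum of a Gaussian free field. By a theorem of Ding, Lee and Peres (2012), this is a normalized cover time. The lower bound rests on a van Trees type inequality for arbitrary norms, which we derive from a correlation inequality of Hu (1997). The upper bounds use chaining along electrical flows and a comparison of dependent sign averages with independent Gaussian noise.

Section 2 defines the estimators, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Supplementary File.

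**Notation.** For a $d\times d$ matrix $A$, $\|A\|_2$ is the spectral norm, $\|A\|_1$ is the largest absolute column sum, and $\|A\|_{\bar F}=\|A\|_F/\sqrt d$. All three are multiplicative over Kronecker products, and $\|A\|_{\bar F}\le\|A\|_2\le\|A\|_1$ for symmetric $A$. We write $[d]=\{1,\dots,d\}$, $\circ$ for the entrywise product, and $[z]_c$ for the point of $[-c,c]$ nearest to $z$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $\varepsilon_0,C_1,\alpha_1,\alpha_2$ below.

## 2 Methodology

Let $X_t=(x^{(t)}_{ia})\in\mathbb R^{p\times q}$, $t\in[n]$, be independent with $\mathrm{vec}(X_t)\sim N(0,\Sigma^*)$ and $\Sigma^*=\Sigma_2^*\otimes\Sigma_1^*$. The letters $i,j$ index rows and $a$ indexes columns. Fix $0<\varepsilon_0<1$ and $C_1,\alpha_1,\alpha_2>0$. As in Zhang, Shen and Kong (2023), we assume $\Sigma^*_\nu\in\mathcal M(\varepsilon_0,\alpha_\nu)$ for $\nu=1,2$, where
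$$\mathcal M(\varepsilon_0,\alpha)=\big\{\Sigma:\ \varepsilon_0I\preceq\Sigma\preceq\varepsilon_0^{-1}I,\ \ |\sigma_{ij}|\le C_1|i-j|^{-\alpha-1}\text{ for }i\ne j\big\}.$$
A *pattern* is a nonrandom set $\Omega\subset[n]\times[p]\times[q]$. We observe $x_e=x^{(t)}_{ia}$ for $e=(t,i,a)\in\Omega$, and the target is the entire matrix $\Sigma^*$.

The *network* of $\Omega$ has one vertex for each row and one for each column. Each $e=(t,i,a)\in\Omega$ is an edge of unit resistance between row $i$ and column $a$, and parallel edges are kept. For a function $\theta$ on the vertices, put $\nabla_e\theta=\theta_i-\theta_a$. Unless stated otherwise, the network is assumed connected.

**Remark 1.** If the network is disconnected, some row and some column lie in different components. For diagonal factors, multiply the row variances of one of these components by a constant and divide its column variances by the same constant. This changes $\Sigma^*$ but not the law of the data, so the $\ell_1$ and spectral risks are of order one.

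**Remark 2.** If the same cells are observed in every sample, an unknown mean can be removed by $n-1$ orthonormal contrasts. The upper bounds then hold with $n-1$ in place of $n$.

### 2.1 Variances

Let $P_1,P_2$ be the correlation matrices of the two factors. We can write
$$\Sigma^*=(D_2P_2D_2)\otimes(D_1P_1D_1),\qquad D_1=\mathrm{diag}\{\exp(\theta_i/2)\},\quad D_2=\mathrm{diag}\{\exp(-\theta_a/2)\},\tag{2.1}$$
with $\sum_i\theta_i=0$. Then $|\theta_x|\le\lambda:=2\log(1/\varepsilon_0)$ at every vertex $x$. The variable $y_e=\log x_e^2-\mathbb E\log\chi^2_1$ has mean $\nabla_e\theta$. We solve one least squares problem and truncate:
$$\tilde\theta=\arg\min_\vartheta\Big\{\sum_{e\in\Omega}(y_e-\nabla_e\vartheta)^2:\ \sum_i\vartheta_i=0\Big\},\qquad\hat\theta_x=[\tilde\theta_x]_\lambda .$$

### 2.2 Correlations

We describe the row factor; the column factor is treated symmetrically. For $i\ne j$ put
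$$J_{ij}=\{(t,a):(t,i,a),(t,j,a)\in\Omega\},\qquad m_{ij}=|J_{ij}|,\qquad b_{ij}=|i-j|^{-\alpha_1-1},$$
and set $b_{ii}=m_{ii}=0$. We call $m_{ij}$ the *overlap* of rows $i$ and $j$. When $m_{ij}\ge1$, define
$$\hat T_{ij}=\frac1{m_{ij}}\sum_{(t,a)\in J_{ij}}\mathrm{sgn}\big(x^{(t)}_{ia}x^{(t)}_{ja}\big),\qquad\tilde P_{ij}=\sin(\pi\hat T_{ij}/2).$$
The other off-diagonal entries of $\tilde P$ are zero, and its diagonal entries are one. By Sheppard's formula, $\mathbb E\hat T_{ij}=(2/\pi)\arcsin(P_1)_{ij}$. Such estimators are familiar from one-bit data (Dirksen, Maly and Rauhut, 2022). Their advantage here is that columns with different unknown variances can be pooled.

We regularize $\tilde P$ in one of two ways.

- The *clipped* version has off-diagonal entries $[\tilde P_{ij}]_{C_1b_{ij}/\varepsilon_0}$.
- The *masked* version uses a mask $E$, that is, a symmetric set of pairs $(i,j)$ with $m_{ij}\ge1$. Off-diagonal entries outside $E$ are set to zero, and each eigenvalue is then moved to the nearest point of $[\varepsilon_0^2,\varepsilon_0^{-2}]$.

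Substituting $\hat\theta$ and these estimates into (2.1) gives the separable estimators $\hat\Sigma^{\rm clip}$ and $\hat\Sigma^{\rm mask}$.

## 3 Theoretical Results

### 3.1 Notation

For $\star\in\{\bar F,1,2\}$ let
$$\mathrm{Risk}_\star(\Omega)=\inf_{\hat\Sigma}\sup_{\Sigma^*}\mathbb E\|\hat\Sigma-\Sigma^*\|_\star^2,$$
where the supremum is over the class of Section 2 and the pattern is held fixed.

*Network quantities.* Let $\phi$ be the Gaussian free field of the network. It vanishes at one fixed vertex and has density proportional to $\exp\{-\frac12\sum_e(\nabla_e\phi)^2\}$. The effective resistance between vertices $x$ and $y$ is $\mathcal R(x,y)=\mathbb E(\phi_x-\phi_y)^2$. With $(i,a)$ ranging over all cells, observed or not, define
$$\bar{\mathcal R}=\frac1{pq}\sum_{i,a}\mathcal R(i,a),\qquad\Gamma=\mathbb E\max_{i,a}(\phi_i-\phi_a)^2 .$$
Let $t_{\rm cov}$ be the expected number of steps that the random walk on the network needs to visit every vertex, from the worst start. Ding, Lee and Peres (2012) proved that $t_{\rm cov}\asymp|\Omega|(\mathbb E\max_x\phi_x)^2$, with universal constants. The range of $\phi$ is within a factor 2 of $\max_{i,a}|\phi_i-\phi_a|$, and the first two moments of a Gaussian norm are comparable. Hence
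$$\Gamma\asymp(\mathbb E\max_x\phi_x)^2\asymp t_{\rm cov}/|\Omega|.\tag{3.1}$$

*Overlap quantities.* Put $s_{ij}=m_{ij}^{-1/2}\in(0,\infty]$ and
$$\ell_i(u)=\max\Big\{\sum_jh_j:\ 0\le h_j\le b_{ij},\ \sum_jm_{ij}h_j^2\le u\Big\}.$$
Thus $\ell_i(u)$ is the size of the largest perturbation of row $i$ that costs $u$ units of information. Define
$$F_1=\frac1p\sum_{i,j}(b_{ij}\wedge s_{ij})^2,\qquad L_1=\Big\{\max_i\sum_j(b_{ij}\wedge s_{ij})+\max_{\emptyset\ne I\subset[p]}\min_{i\in I}\ell_i(\log|I|)\Big\}^2 .$$
For a mask $E$, let
$$B(E)=\|b\circ1_{E^c}\|_2^2,\qquad V(E)=\max_i\sum_{j:(i,j)\in E}s_{ij}^2,\qquad V^+(E)=V(E)+\log p\max_{(i,j)\in E}s_{ij}^2 ,$$
where an empty maximum is zero. Set $S_1=\min_E\{B(E)+V(E)\}$ and $S_1^+=\min_E\{B(E)+V^+(E)\}$. Then $S_1\le S_1^+\le(1+\log p)S_1$. The quantities $F_2,L_2,S_2,S_2^+$ are defined in the same way from the columns, with $q$ and $\alpha_2$.

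### 3.2 Main Results

#### 3.2.1 Convergence Rates of the Estimators

**Theorem 1.** *For every connected pattern,*
$$\sup_{\Sigma^*}\mathbb E\|\hat\Sigma^{\rm clip}-\Sigma^*\|_{\bar F}^2\lesssim(\bar{\mathcal R}\wedge1)+F_1+F_2,\qquad\sup_{\Sigma^*}\mathbb E\|\hat\Sigma^{\rm clip}-\Sigma^*\|_1^2\lesssim(\Gamma\wedge1)+L_1+L_2 .$$

**Theorem 2.** *For every connected pattern, with masks attaining $S_1^+$ and $S_2^+$,*
$$\sup_{\Sigma^*}\mathbb E\|\hat\Sigma^{\rm mask}-\Sigma^*\|_2^2\lesssim(\Gamma\wedge1)+S_1^++S_2^+ .$$

#### 3.2.2 Lower Bounds

**Theorem 3.** *For every connected pattern,*
$$\begin{aligned}\mathrm{Risk}_{\bar F}(\Omega)&\gtrsim\bar{\mathcal R}/(1+\Gamma)+F_1+F_2,\\ \mathrm{Risk}_1(\Omega)&\gtrsim(\Gamma\wedge1)+L_1+L_2,\\ \mathrm{Risk}_2(\Omega)&\gtrsim(\Gamma\wedge1)+S_1+S_2 .\end{aligned}$$
*The overlap terms are lower bounds for disconnected patterns as well.*

Combining the theorems with (3.1) and Remark 1 gives our answer. For **every** pattern, with $t_{\rm cov}=\infty$ in the disconnected case,
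$$\mathrm{Risk}_1(\Omega)\asymp\Big(\frac{t_{\rm cov}}{|\Omega|}\wedge1\Big)+L_1+L_2 .\tag{3.2}$$
For every pattern with $t_{\rm cov}\lesssim|\Omega|$,
$$\mathrm{Risk}_{\bar F}(\Omega)\asymp\bar{\mathcal R}+F_1+F_2 .\tag{3.3}$$
For complete vector data the network is a star, and the condition in (3.3) is the usual $\log p\lesssim n$. By Theorem 3, the condition holds whenever consistent estimation in spectral norm is possible.

### 3.3 Additional Theoretical Results

In the three corollaries, $p=q\ge2$, $\alpha_1=\alpha_2=\alpha$ and $\beta=(2\alpha+1)/(2\alpha+2)$.

**Corollary 1 (optimal design).** *Let $w\in[p]$. The smallest value of $\mathrm{Risk}_{\bar F}(\Omega)$ over all patterns with $|\Omega|\le2npw$ is of order*
$$\frac p{nw}\wedge(nw)^{-\beta}.$$
*This order is attained by observing any $w$ full rows and any $w$ full columns, the same in each sample.*

**Corollary 2 (a diagonal strip).** *Suppose each sample is observed on the cells with $|i-a|\le w$, for an integer $1\le w\le p/8$. Then*
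$$\mathrm{Risk}_{\bar F}\asymp\Big(\frac p{nw^3}\wedge1\Big)+(nw)^{-\beta}+w^{-2\alpha-1},$$
$$\mathrm{Risk}_2\asymp\Big\{\Big(\frac p{nw^3}+\frac{\log p}{nw}\Big)\wedge1\Big\}+(nw)^{-\frac{2\alpha}{2\alpha+1}}+w^{-2\alpha}.$$

**Corollary 3 (scattered sites).** *Select each cell independently with probability $\varpi$, observe the selected cells in all samples, and let $p\to\infty$ with $n$ arbitrary.*

*(a) $\mathrm{Risk}_{\bar F}(\Omega)\to0$ in probability if and only if $p\varpi^2\to\infty$.*

*(b) For fixed $\varpi\in(0,1)$, with probability tending to one, $\mathrm{Risk}_{\bar F}(\Omega)$ has the same order as for complete data, although every fully observed submatrix has $O(\log p)$ rows or $O(\log p)$ columns. Here the constants also depend on $\varpi$.*

We draw four conclusions.

1. *Placement matters polynomially.* As $n\to\infty$, a cross of $2p-1$ sites gives Frobenius consistency on all $p^2$ cells. Scattered sites must number far more than $p^{3/2}$, however large $n$ is.

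2. *Neither part of the risk can be dropped.* For a strip with $n=1$ and $w\asymp p^{1/4}$, the overlap terms vanish but the network term does not. For scattered sites with $\varpi=p^{-3/4}$ the opposite happens, as the proof of Corollary 3 shows.

3. *Complete data are a special case.* There $m_{ij}=nq$ and $\mathcal R(i,a)=(p+q-1)/(npq)$. Theorem 1 then meets the lower bound of Zhang, Shen and Kong (2023) for Gaussian data of every size.

4. *Vector data are another special case.* With $q=1$, (3.2) extends the $\ell_1$ rate of Cai and Zhou (2012), over the class $\mathcal M$, to every missingness pattern. Unlike the bound of Cai and Zhang (2016), which covers a larger class, it remains informative when some coordinates are never observed together.

## 4 Discussion

The $\ell_1$ risk is now known for every pattern, but two gaps remain for the other norms. The spectral bounds match when $S_1^++S_2^+\lesssim(\Gamma\wedge1)+S_1+S_2$, as in Corollary 2. In general we have only shown that they agree within a factor $\log(p+q)$. When $\Gamma$ is large, the Frobenius bounds match in the examples above, but we do not know the rate for every pattern.

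Our estimators use Gaussianity, and some assumption beyond sub-Gaussian marginals is necessary. Multiply a standard Gaussian matrix by an independent scalar whose square is 2 with probability $1/2\pm c/\sqrt n$ and 1 otherwise. The two laws cannot be reliably distinguished from $n$ samples, so the risk is at least of order $1/n$ on a grid of any size. The same caution applies to the rates faster than $1/n$ that Zhang, Shen and Kong (2023) state for sub-Gaussian data.

Finally, the estimators use the parameters of the class, and the least favorable covariances have a diagonal factor. When both factors have substantial correlations, pairs of cells that share neither a row nor a column are also informative. Adaptation to the class, and to this extra information, is left open.

# Supplementary File

## S.1 Notation and Cited Results

Throughout, $G$ and $G'$ are independent standard Gaussian arrays, independent of everything else. For a random element $W$ of a finite-dimensional normed space, $\|W\|_{L^r}=(\mathbb E\|W\|^r)^{1/r}$. Let $Z$ be the complete data array, standardized to unit variances. Its covariance $I_n\otimes P_2\otimes P_1$ lies between $\kappa^{-1}I$ and $\kappa I$, where $\kappa=\varepsilon_0^{-4}$. All row overlap terms vanish when $p=1$, so we take $p\ge2$ when treating them.

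We freely use standard Gaussian tools (Ledoux and Talagrand, 1991): concentration of Lipschitz functions, equivalence of moments of norms, Sudakov's minoration, the Sudakov–Fernique inequality, and the monotonicity of convex expectations in the covariance. We also use the following five results.

**(A)** (Maurey and Pisier; Pisier, 1986.) If $Y,Y'$ are independent copies of a centered Gaussian vector and $f$ is smooth, Lipschitz and vector-valued, then $\|f(Y)-\mathbb Ef(Y)\|_{L^r}\le\frac\pi2\|Df(Y)Y'\|_{L^r}$ for $r\ge1$.

**(B)** (Bandeira and van Handel, 2016.) A $d_1\times d_2$ matrix $A$ with independent $N(0,c_{jk}^2)$ entries satisfies
$$\mathbb E\|A\|_2\lesssim\max_j\|c_{j\cdot}\|+\max_k\|c_{\cdot k}\|+\max_{j,k}|c_{jk}|\sqrt{\log(d_1\wedge d_2)} .$$

**(C)** (Chen, Dafnis and Paouris, 2015.) If a centered Gaussian vector $Z$ has unit variances and covariance at most $\kappa I$, then $\mathbb E\prod_ef_e(Z_e)\le\prod_e\|f_e(Z_e)\|_{L^\kappa}$ for all measurable $f_e\ge0$.

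**(D)** (Majorizing measure theorem; Talagrand, 2014.) Let $\phi$ be a centered Gaussian process on a finite set, with metric $d(x,y)=\|\phi_x-\phi_y\|_{L^2}$. There are subsets $A_k$ with $|A_0|=1$, $|A_k|\le2^{2^k}$ and
$$\max_x\sum_{k\ge0}2^{k/2}d(x,A_k)\lesssim\mathbb E\max_x\phi_x.$$

**(E)** (Hu, 1997.) If $f$ and $\Phi$ are convex and Lipschitz and $\Phi$ is even, then $\mathbb Ef(G)\Phi(G)\ge\mathbb Ef(G)\,\mathbb E\Phi(G)$.

## S.2 Lemmas and their Proofs

**Lemma 1.** *The error $\delta=\tilde\theta-\theta$ satisfies $\mathbb E(\delta_x-\delta_y)^2\lesssim\mathcal R(x,y)$ for all vertices $x,y$, and $\mathbb E\max_{x,y}(\delta_x-\delta_y)^2\lesssim\Gamma+\Gamma^2$.*

*Proof.* Put $\zeta_e=\log Z_e^2-\mathbb E\log\chi_1^2$. The normal equations read $\nabla^{\mathsf T}\nabla\delta=\nabla^{\mathsf T}\zeta$. Let $h$ solve $\nabla^{\mathsf T}\nabla h=1_x-1_y$, so that $f=\nabla h$ is the unit current from $x$ to $y$. Then
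$$\delta_x-\delta_y=\sum_ef_e\zeta_e,\qquad\sum_ef_e^2=h_x-h_y=\mathcal R(x,y)=:d(x,y)^2 .$$
By the maximum principle, $h_y\le h\le h_x$. Therefore $\max_e|f_e|\le d\wedge d^2$, where $d=d(x,y)$.

We have $\mathbb E\exp(z\zeta_e)\le\exp(Cz^2)$ for $|z|\le1/4$. So (C) gives $\mathbb E\exp\{z(\delta_x-\delta_y)\}\le\exp(Cz^2d^2)$ whenever $|z|\max_e|f_e|\le1/(4\kappa)$. Chernoff's bound yields
$$\Pr\big[|\delta_x-\delta_y|>C\{\sqrt u\,d+u(d\wedge d^2)\}\big]\le2\exp(-u),\qquad u>0.\tag{S.1}$$
This proves the first claim.

For the second, take the sets $A_k$ that (D) provides for the free field. Let $x_k$ be a point of $A_k$ nearest to $x$, and put $d_k(x)=d(x_k,x_{k-1})$. Then $x_k=x$ for large $k$, and $\sum_{k\ge1}2^{k/2}d_k(x)\lesssim\sqrt\Gamma$. Apply (S.1), with $u2^k$ in place of $u$, to the at most $4^{2^k}$ pairs in $A_k\times A_{k-1}$, for every $k\ge1$. For $u\ge3$, outside an event of probability $C\exp(-u)$, every $x$ satisfies
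$$|\delta_x-\delta_{x_0}|\lesssim\sqrt u\sum_k2^{k/2}d_k(x)+u\sum_k\{2^{k/2}d_k(x)\}^2\lesssim\sqrt{u\Gamma}+u\Gamma .$$
The point $x_0$ does not depend on $x$, so integrating over $u$ completes the proof. ∎

The next lemma begins by splitting white noise off a Gaussian vector, a device that Barber and Kolar (2018) use for linear functions of signs.

**Lemma 2.** *Let $\eta=\mathrm{sgn}(Z)$. Let $\mathcal B$ be a bilinear map into a finite-dimensional normed space, with $\mathcal B(1_k,1_k)=0$ for every coordinate vector $1_k$. Then, uniformly in $r\ge1$,*
$$\|\mathcal B(\eta,\eta)-\mathbb E\mathcal B(\eta,\eta)\|_{L^r}\lesssim\|\mathcal B(G,G')\|_{L^r}.$$

*Proof.* Write $Z$ as the sum of a centered Gaussian vector $Y$ and an independent $N(0,\kappa^{-1}I)$ vector. Then $\bar\eta=\mathbb E(\eta\mid Y)=\psi(Y)$ coordinatewise, for a smooth odd function $\psi$ with $|\psi|\le1$ and $|\psi'|\le\sqrt\kappa$. Put $\xi=\eta-\bar\eta$ and $\dot\eta=\psi'(Y)\circ Y'$, where $Y'$ is an independent copy of $Y$.

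Call a random vector $W$ *dominated* if $\|\mathcal LW\|_{L^r}\le C\|\mathcal LG\|_{L^r}$ for all linear maps $\mathcal L$ and all $r\ge1$. We have three such vectors.

- Given $Y$, the coordinates of $\xi$ are independent, centered and bounded by 2. By symmetrization, contraction and the comparison of Rademacher with Gaussian sums, $\xi$ is conditionally dominated.
- Given $Y$, the vector $\dot\eta$ is centered Gaussian with covariance at most $\kappa^2I$, so it is conditionally dominated.
- By (A) and $\mathbb E\bar\eta=0$, it follows that $\bar\eta$ is dominated unconditionally.

Since $\mathcal B$ has no diagonal terms, $\mathbb E\mathcal B(\eta,\eta)=\mathbb E\mathcal B(\bar\eta,\bar\eta)$. Expand $\eta=\xi+\bar\eta$. Given $Y$, decouple $\mathcal B(\xi,\xi)$ using a conditionally independent copy $\xi'$ (de la Peña and Giné, 1999, Theorem 3.1.1). Apply (A) to $\mathcal B(\bar\eta,\bar\eta)$. The left side of the lemma is then at most a constant times the sum of the $L^r$ norms of
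$$\mathcal B(\xi',\xi),\quad\mathcal B(\xi,\bar\eta),\quad\mathcal B(\bar\eta,\xi),\quad\mathcal B(\dot\eta,\bar\eta),\quad\mathcal B(\bar\eta,\dot\eta).$$
In each term, one argument is dominated conditionally on $Y$ and the other argument. Replace it by $G$. Then condition on $G$ and replace the other argument by $G'$. ∎

**Lemma 3.** *Let $\Delta_{ij}=\hat T_{ij}-\mathbb E\hat T_{ij}$.*

*(a) Fix $i$ and a set $E_i$ of indices $j$ with $m_{ij}\ge1$. Put $u=\sum_{j\in E_i}s_{ij}$, $v^2=\sum_{j\in E_i}s_{ij}^2$ and $z=u+\sqrt r\,v$, where $r\ge1$. Then*
$$\Big\|\sum_{j\in E_i}|\Delta_{ij}|\Big\|_{L^r}\lesssim z(1+z).$$
*In particular, $\mathbb E\Delta_{ij}^2\lesssim s_{ij}^2$.*

*(b) For a mask $E$ and a nonrandom matrix $W$ with $|W|\le1_E$ entrywise, $\mathbb E\|W\circ\Delta\|_2^2\lesssim V^+(E)\{1+V^+(E)\}$.*

*Proof.* In (b), put $E_i=\{j:(i,j)\in E\}$. Write $k=(t,a)$. By Lemma 2, in both parts we may replace $\Delta_{ij}$ by
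$$s_{ij}^2\sum_{k\in J_{ij}}G_{ik}G'_{jk}=s_{ij}(U_iG_{i\cdot})_j,\qquad U_i=\big(s_{ij}G'_{jk}1\{k\in J_{ij}\}\big)_{j\in E_i,\,k}.$$
Given $G'$, the rows of this array are independent centered Gaussian vectors, and row $i$ has covariance at most $\|U_i\|_2^2\,\mathrm{diag}(s_{ij}^2)_{j\in E_i}$. As a function of $G'$, $\|U_i\|_2$ is Lipschitz with constant $\max_{j\in E_i}s_{ij}$.

For (a), we have $\mathbb EU_iU_i^{\mathsf T}=I$. Since $|J_{ij}\cap J_{il}|\le(s_{ij}s_{il})^{-1}$,
$$\mathbb E\|U_iU_i^{\mathsf T}-I\|_F^2\le2\sum_{j,l\in E_i}s_{ij}^2s_{il}^2|J_{ij}\cap J_{il}|\le2u^2 .$$
Hence $\mathbb E\|U_i\|_2\le1+u$, and by concentration the $L^r$ norm of $\|U_i\|_2$ is $O(1+z)$. Concentration also gives $\|\sum_{j\in E_i}s_{ij}|G_j|\|_{L^r}\lesssim z$. By comparison of covariances, the product of these two bounds proves (a).

For (b), write $V^+=V^+(E)$. The standard deviations of the entries of $U_i$ have row norms 1 and column norms at most $V(E)^{1/2}$, and $U_i$ has at most $p$ rows. By (B) and concentration, $\mathbb E\max_i\|U_i\|_2^2\lesssim1+V^+$. By the same two results, a matrix with independent $N(0,s_{ij}^2)$ entries on $E$ and zeros elsewhere has expected squared norm $O(V^+)$. Comparison of covariances given $G'$ completes the proof. ∎

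**Lemma 4.** *Let $\theta\in\mathbb R^k$ and data $X$ be jointly distributed, with posterior density $\exp\{-U_X(\theta)\}$. Suppose $U_X$ is twice continuously differentiable, with Hessian everywhere at most $H(X)$. Suppose also that $H(X)$ is bounded below by a fixed positive definite matrix and that $\mathbb EH(X)\preceq J$. Then every norm $|\cdot|$ and every estimator $\hat\theta$ satisfy*
$$\mathbb E|\hat\theta-\theta|\ge\mathbb E|J^{-1/2}G| .$$

*Proof.* After a linear change of variables, $J=I$. Given $X$, let $f$ be the density of $H^{1/2}(\theta-\hat\theta)$ with respect to the standard Gaussian law. The Hessian bound makes $\log f$ convex. So $f$ is convex, and it is an increasing limit of nonnegative convex Lipschitz functions. Applying (E) with $\Phi(z)=|H^{-1/2}z|$, together with monotone convergence, gives
$$\mathbb E(|\hat\theta-\theta|\mid X)\ge\mathbb E(|H^{-1/2}G|\mid X).$$
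By Jensen's inequality, $\mathbb E|\hat\theta-\theta|\ge\mathbb E|AG|$ with $A=\mathbb EH^{-1/2}$. Since $H^{-1/2}\succeq(3I-H)/2$, we have $A\succeq I$. Hence $A^2\succeq I$ and $\mathbb E|AG|\ge\mathbb E|G|$. ∎

The last lemma is a matrix form of the duality between a bias–variance tradeoff and a modulus of continuity (Donoho, 1994).

**Lemma 5.** *There are a unit vector $y\ge0$ and a matrix $K$ such that $0\le K_{ij}\le b_{ij}$, $\max_i\sum_jm_{ij}K_{ij}^2\le1$ and $\|Ky\|^2\ge S_1/40$.*

*Proof.* Let $w$ range over the matrices in $[0,1]^{p\times p}$ that vanish where $m_{ij}=0$, and let $\mu$ range over probability vectors. With $0/0=0$, define
$$\Psi(w,\mu)=\sum_i\Big[\Big\{\sum_j(1-w_{ij})b_{ij}\sqrt{\mu_j}\Big\}^2+\sum_j\frac{w_{ij}^2\mu_j}{m_{ij}}\Big].$$
This continuous function is convex in $w$. It is concave in $\mu$ because each $\sqrt{\mu_j\mu_l}$ is. It therefore has a saddle value $\Psi^*$.

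A minimax $w$ satisfies $\|(1-w)\circ b\|_2^2\le\Psi^*$ and $\max_j\sum_iw_{ij}^2/m_{ij}\le\Psi^*$. Take the mask $E=\{(i,j):w_{ij}\wedge w_{ji}\ge1/2\}$. Outside $E$ we have $b_{ij}\le2(1-w_{ij})b_{ij}+2(1-w_{ji})b_{ji}$. Thus $B(E)\le16\Psi^*$ and $V(E)\le4\Psi^*$, so $S_1\le20\Psi^*$.

Now take a maximin $\mu$ and put $y=\sqrt\mu$. We build $K$, and a new $w$, one row at a time.

- If $\sum_{j:y_j>0}m_{ij}b_{ij}^2\le1$, take $K_{ij}=b_{ij}1\{y_j>0\}$ and $w_{ij}=0$. The $i$th term of $\Psi$ is then $(Ky)_i^2$.
- Otherwise take $K_{ij}=b_{ij}\wedge(\tau y_j/m_{ij})$, with $K_{ij}=b_{ij}$ when $m_{ij}=0$, and choose $\tau$ so that $\sum_jm_{ij}K_{ij}^2=1$. Put $w_{ij}=m_{ij}K_{ij}/(\tau y_j)$. If $y_j>0$ and $w_{ij}<1$, then $K_{ij}=b_{ij}$. So the $i$th term of $\Psi$ is at most $(Ky)_i^2+\tau^{-2}$. Moreover $1=\sum_jm_{ij}K_{ij}^2\le\tau(Ky)_i$, so this term is at most $2(Ky)_i^2$.

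Summing over $i$ gives $\Psi^*\le\Psi(w,\mu)\le2\|Ky\|^2$. ∎

## S.3 Proof of Theorems

### S.3.1 Proof of Theorem 1

The matrices $D_\nu,\hat D_\nu,P_\nu$ and the clipped $\hat P_\nu$ have bounded $\ell_1$ norms, because the row sums of $b$ are bounded. Replacing the factors in (2.1) one at a time gives
$$\|\hat\Sigma-\Sigma^*\|_\star\lesssim\sum_{\nu=1,2}\big(\|\hat D_\nu-D_\nu\|_\star+\|\hat P_\nu-P_\nu\|_\star\big).\tag{S.2}$$
Since $\sum_i\delta_i=0$,
$$\frac1p\sum_i\delta_i^2+\frac1q\sum_a\delta_a^2=\frac1{pq}\sum_{i,a}(\delta_i-\delta_a)^2,\qquad\max_x|\delta_x|\le\max_{x,y}|\delta_x-\delta_y| .$$
Also $|\hat\theta_x-\theta_x|\le|\delta_x|\wedge2\lambda$. By Lemma 1, $\mathbb E\|\hat D_\nu-D_\nu\|_\star^2$ is $O(\bar{\mathcal R}\wedge1)$ for $\star=\bar F$, and $O(\Gamma\wedge1)$ for $\star=1,2$.

For the correlations, $|(P_1)_{ij}|\le C_1b_{ij}/\varepsilon_0$ when $i\ne j$. So the error in entry $(i,j)$ is always $O(b_{ij})$, and it is also $O(|\Delta_{ij}|)$ when $m_{ij}\ge1$. Lemma 3(a) gives $\mathbb E\|\hat P_1-P_1\|_{\bar F}^2\lesssim F_1$.

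For the $\ell_1$ norm put $\rho=2\sqrt{L_1}$, so that $0<\rho\lesssim1$. Rows with $\sum_jb_{ij}\le\rho$ have total error $O(\rho)$. For every other row, choose $\tau_i>0$ such that the numbers $h_j=b_{ij}\wedge\tau_is_{ij}^2$ sum to $\rho$. This is possible by continuity, since $\sum_{j:m_{ij}=0}b_{ij}\le\rho/2$. Then $\sum_jm_{ij}h_j^2\le\tau_i\rho$, and so $\ell_i(\tau_i\rho)\ge\rho$.

Order these rows by increasing $\tau_i$. The $k$th row has $\tau_i\rho>\log k$. Otherwise the first $k$ rows would form a set $I$ with $\min_{i\in I}\ell_i(\log|I|)\ge\rho>\sqrt{L_1}$. For the $k$th row, put $E_i=\{j:s_{ij}\le b_{ij},\ \tau_is_{ij}^2\le b_{ij}\}$. In the notation of Lemma 3(a),
$$\sum_{j\notin E_i}b_{ij}\le\frac{3\rho}2,\qquad u\le\frac\rho2,\qquad v^2\le u^2\wedge\frac\rho{\tau_i}\le\frac{\rho^2}{1\vee\log k}.$$
Let $W_k=\sum_{j\in E_i}|\Delta_{ij}|$. With $r=4+4\log k$, that lemma gives $\|W_k\|_{L^r}\le C\rho$. Hence $\Pr(W_k>C\rho z)\le z^{-4}k^{-4}$ for $z\ge3$. Summing over $k$ and integrating gives $\mathbb E\max_kW_k^2\lesssim\rho^2$. Therefore $\mathbb E\|\hat P_1-P_1\|_1^2\lesssim L_1$. The column factor is symmetric. ∎

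### S.3.2 Proof of Theorem 2

The masked $\hat P_\nu$ has bounded spectral norm, so (S.2) still holds for $\star=2$, and only the correlation terms need attention. Before the eigenvalues are moved, Taylor's formula writes the error in $P_1$ as
$$-(P_1-I)\circ1_{E^c}+\tfrac\pi2W\circ\Delta+Q .$$
Here $W$ and $Q$ vanish outside $E$. On $E$ we have $W_{ij}=\cos(\pi\mathbb E\hat T_{ij}/2)$ and $|Q_{ij}|\lesssim\Delta_{ij}^2$. Thus
$$\|Q\|_2\le\|Q\|_1\lesssim\max_i\sum_{j:(i,j)\in E}\Delta_{ij}^2\le\|1_E\circ\Delta\|_2^2.$$

The spectrum of $P_1$ lies in $[\varepsilon_0^2,\varepsilon_0^{-2}]$. By Weyl's inequality, moving the eigenvalues at most doubles the error, and it also makes the error bounded. Using $1\wedge z^4\le z^2$, we obtain
$$\|\hat P_1-P_1\|_2^2\lesssim1\wedge\big\{B(E)+\|W\circ\Delta\|_2^2+\|1_E\circ\Delta\|_2^2\big\}.$$
The expectation is $O(B(E)+V^+(E))$. This follows from Lemma 3(b) if $V^+(E)\le1$, and is trivial otherwise. ∎

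### S.3.3 Proof of Theorem 3

It suffices to obtain each term separately.

**(i) The network terms.** Let $\theta$ range over the functions that vanish at the same vertex as $\phi$. On this space consider the norms
$$|\theta|_\infty=\max_{i,a}|\theta_i-\theta_a|,\qquad|\theta|_{\rm av}=\Big\{\frac1{pq}\sum_{i,a}(\theta_i-\theta_a)^2\Big\}^{1/2}.$$
Let $|\cdot|$ be the second norm if $\star=\bar F$, and the first otherwise. Then $\sigma^2=\mathbb E|\phi|^2$ equals $\bar{\mathcal R}$ or $\Gamma$, respectively. We show that $\mathrm{Risk}_\star\gtrsim\sigma^2/(1+\Gamma)$.

Let $\Sigma(\theta)$ be given by (2.1) with $P_1$ and $P_2$ equal to the identity, and put $c_0=1\wedge\frac12\log(1/\varepsilon_0)$. If $|\theta|_\infty\le c_0$, then $\max_x|\theta_x|\le2c_0$, so $\Sigma(\theta)$ belongs to the class. Any two such points satisfy $|\theta-\theta'|\le3\|\Sigma(\theta)-\Sigma(\theta')\|_\star$.

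We use an auxiliary Bayesian model. Fix a smooth function $\chi$, bounded together with its first two derivatives, with $\chi(z)=z$ on $[-c_0,c_0]$. For a constant $M\ge1$ chosen below, put $\tau=c_0/(M\sqrt{1+\Gamma})\le1$. Draw $\theta=\tau\phi$. Given $\theta$, draw independent $x_e\sim N(0,\exp\chi(\nabla_e\theta))$ for $e\in\Omega$. When $|\theta|_\infty\le c_0$, this is the true law of the data under $\Sigma(\theta)$.

Up to an additive constant, the negative log posterior is
$$\frac12\sum_e\big[\tau^{-2}(\nabla_e\theta)^2+\chi(\nabla_e\theta)+x_e^2\exp\{-\chi(\nabla_e\theta)\}\big].$$
Its Hessian is at most $H=\nabla^{\mathsf T}\mathrm{diag}\{\tau^{-2}+C(1+x_e^2)\}\nabla$. Since $\chi$ is bounded and $\tau\le1$, we have $\mathbb EH\preceq C\tau^{-2}\nabla^{\mathsf T}\nabla$. The covariance of $\phi$ is $(\nabla^{\mathsf T}\nabla)^{-1}$. So Lemma 4 shows that every estimator satisfies
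$$\mathbb E|\hat\theta-\theta|\ge c\,\tau\,\mathbb E|\phi|\ge c_2\tau\sigma,\tag{S.3}$$
where $c_2$ does not depend on $M$.

Let $\Theta=\{\theta:|\theta|_\infty\le c_0,\ |\theta|\le M\tau\sigma\}$. Markov's inequality gives $\Pr(\theta\notin\Theta)\le2/M^2$. Given any estimator $\hat\Sigma$, let $\hat\theta$ minimize $\|\hat\Sigma-\Sigma(\cdot)\|_\star$ over $\Theta$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\hat\theta-\theta|1\{\theta\notin\Theta\}\le M\tau\sigma\cdot\frac2{M^2}+\tau\sigma\frac{\sqrt2}M\le\frac{4\tau\sigma}M .$$
For $\theta\in\Theta$ we have $|\hat\theta-\theta|\le6\|\hat\Sigma-\Sigma(\theta)\|_\star$. Take $M=1\vee(8/c_2)$. Then (S.3) gives
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\Sigma-\Sigma(\theta)\|_\star\ge c_2\tau\sigma/12.$$
Squaring proves the claim.

**(ii) A submodel for the overlap terms.** Connectivity is not used from here on. Take $\Sigma_2^*=I$ and $\Sigma_1^*=I+\gamma A$, where $A$ is symmetric and $|A_{ij}|\le2b_{ij}$. For a small constant $\gamma$, these matrices belong to the class and $\|\gamma A\|_2\le1/2$. Averaging the $q$ diagonal blocks of a $pq\times pq$ matrix does not increase any of our three norms. It therefore suffices to bound the risk of an arbitrary estimator $\hat A$ of $A$.

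The $nq$ data columns are now independent, and the observed part of each has a principal submatrix of $\Sigma_1^*$ as its covariance. Between centered Gaussian laws with spectra in $[1/2,3/2]$, the Kullback–Leibler divergence is at most a constant times the squared Frobenius distance of the covariances. Summing over columns,
$$\mathrm{KL}(A,A')\le C\gamma^2\sum_{i,j}m_{ij}(A_{ij}-A'_{ij})^2 .\tag{S.4}$$
Decrease $\gamma$ so that, by Pinsker's inequality, the total variation distance is at most $1/2$ whenever the sum in (S.4) is at most 8. For such a pair, every real functional $g$ and every statistic $\hat g$ satisfy
$$\mathbb E_A|\hat g-g(A)|+\mathbb E_{A'}|\hat g-g(A')|\ge|g(A)-g(A')|/2 .\tag{S.5}$$

**(iii) $F_1$ and the first part of $L_1$.** Let $A_{ij}=A_{ji}=\pm(b_{ij}\wedge s_{ij})$, with independent uniform signs for $i<j$. Two matrices that differ in one sign satisfy (S.5). Averaging over the signs gives $\mathbb E|\hat A_{ij}-A_{ij}|\ge(b_{ij}\wedge s_{ij})/2$ for all $i,j$. Hence $\mathrm{Risk}_{\bar F}\gtrsim F_1$ and $\mathrm{Risk}_1\gtrsim\{\max_i\sum_j(b_{ij}\wedge s_{ij})\}^2$.

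**(iv) The second part of $L_1$.** Fix a set $I$ and put $\ell=\min_{i\in I}\ell_i(\log|I|)$. If $|I|<16$, then $\ell\le2\max_i\sum_j(b_{ij}\wedge s_{ij})$, and (iii) applies.

Otherwise, for each $i\in I$ choose $h^{(i)}$ feasible in the definition of $\ell_i(\log|I|)$, scaled to have sum $\ell$. Put $A^{(i)}=1_ih^{(i)\mathsf T}+h^{(i)}1_i^{\mathsf T}$. Looking at column $i$ shows that $\|A^{(i)}-A^{(j)}\|_1\ge\ell-h^{(i)}_j$ for $j\ne i$. For each $i$, this is below $\ell/2$ for at most one $j$. So at least $|I|/2$ of these matrices are pairwise $\ell/2$ apart. By (S.4), $\mathrm{KL}(A^{(i)},0)\le2C\gamma^2\log|I|$. For small $\gamma$, Fano's inequality gives $\mathrm{Risk}_1\gtrsim\ell^2$.

**(v) $S_1$.** We use one sign per row, as in Cai, Zhang and Zhou (2010), with the rows supplied by Lemma 5. Let $A=\mathrm{diag}(\epsilon)K+K^{\mathsf T}\mathrm{diag}(\epsilon)$, where $\epsilon$ is uniform on $\{\pm1\}^p$. Flipping $\epsilon_i$ makes the sum in (S.4) equal to $8\sum_jm_{ij}K_{ij}^2\le8$. It changes $(Ay)_i$ by $2(Ky)_i$, because $K_{ii}=0$. By (S.5), $\mathbb E|\{(\hat A-A)y\}_i|\ge(Ky)_i/2$ for each $i$. Therefore $\mathbb E\|\hat A-A\|_2^2\ge\|Ky\|^2/4\gtrsim S_1$.

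Exchanging rows and columns gives $F_2$, $L_2$ and $S_2$. ∎

## S.4 Proof of Corollaries

We use two principles for electrical networks. First, $\mathcal R(x,y)$ is at most the energy of any unit flow from $x$ to $y$. Second, it is at least $(f_x-f_y)^2/\sum_e(\nabla_ef)^2$ for any nonconstant $f$. We also use the estimate
$$\sum_{k=1}^N(k^{-2\alpha-2}\wedge m^{-1})\asymp(N/m)\wedge m^{-\beta},\qquad N,m\ge1.\tag{S.6}$$
Every row has at most two other rows at each lag $k=|i-j|$, and at least one if $k\le p/2$.

*Proof of Corollary 1.* If $|\Omega|\le2npw$, at least half of the rows contain at most $4nw$ observations. All overlaps of these rows are at most $4nw$, so Theorem 3 and (S.6) give the lower bound.

In the proposed design, all overlaps are at least $nw$. Send a unit flow from row $i$ evenly into the full columns, from there evenly into the full rows, and from there into column $a$. Each of the three stages has energy at most $1/(nw)$. Thus $\bar{\mathcal R}\le9/(nw)$, and Theorem 1 gives the upper bound. ∎

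*Proof of Corollary 2.* All overlaps are at most $3nw$. They are at least $nw$ at lags up to $w$, and zero at lags beyond $2w$. By (S.6), and since $p/2\ge4w$, we get $F_\nu\asymp(nw)^{-\beta}+w^{-2\alpha-1}$.

The band of width $w\wedge\lfloor(nw)^{1/(2\alpha+1)}\rfloor$, used as a mask, gives
$$S_\nu^+\lesssim(nw)^{-2\alpha/(2\alpha+1)}+w^{-2\alpha}+\frac{\log p}{nw}.$$
Conversely, suppose the fullest row of a mask $E$ has $k$ entries. Then $V(E)\ge k/(3nw)$. With $k'=(k+1)\wedge2w$, every row omits an entry at no fewer than $k'$ of the lags $1,\dots,2k'$. The spectral norm of a nonnegative matrix is at least its smallest row sum, so $B(E)\gtrsim(k')^{-2\alpha}$. Minimizing over $k$ gives $S_\nu\gtrsim(nw)^{-2\alpha/(2\alpha+1)}+w^{-2\alpha}$.

For the network, cut $[p]$ into consecutive blocks whose lengths are of order $w$ and at most $(w+1)/2$. A row and a column in equal or adjacent blocks are joined by $n$ edges. Spreading a unit flow from one vertex over a block, or gathering it again, costs energy $O(1/(nw))$. Moving it uniformly from the rows of a block to the columns of an equal or adjacent block, or the reverse, costs $O(1/(nw^2))$. Along a direct route each edge is used a bounded number of times. Writing $|x-y|$ for the difference of the indices of two vertices, we obtain
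$$\mathcal R(x,y)\lesssim\frac1{nw}+\frac{|x-y|}{nw^3}.$$
Compare $\phi$ with a Brownian motion scaled by $(nw^3)^{-1/2}$ plus independent $N(0,1/(nw))$ variables at the vertices. The Sudakov–Fernique inequality gives $\Gamma\lesssim p/(nw^3)+(\log p)/(nw)$.

Taking $f$ to be the index of a vertex gives $\Gamma\ge\bar{\mathcal R}\gtrsim p/(nw^3)$. Taking $f=1_x$ gives $\mathcal R(x,y)\ge1/(3nw)$ for $x\ne y$, so Sudakov's minoration gives $\Gamma\gtrsim(\log p)/(nw)$. Since the risk is always bounded, Theorems 2 and 3 now give the spectral rate.

Finally, $1+\Gamma\lesssim1+p/(nw^3)$. This is clear if $\log p\le nw$. Otherwise $w<\log p$, and then $\log p\lesssim p/w^2$. Hence $\bar{\mathcal R}/(1+\Gamma)\gtrsim1\wedge\{p/(nw^3)\}$, and Theorems 1 and 3 give the Frobenius rate. ∎

*Proof of Corollary 3.* Suppose $p\varpi^2$ is bounded along a subsequence. Each pair of rows $(2i-1,2i)$ has overlap zero with probability $(1-\varpi^2)^p$, independently of the other such pairs. This probability stays bounded away from zero. So $F_1$ is bounded below with probability tending to one, and Theorem 3 rules out consistency.

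For the converse, consider the Laplacian of the network of one sample. It is a sum of independent positive semidefinite matrices of norm at most 2, and its mean is at least $p\varpi I$ on the orthogonal complement of the constants. By the matrix Chernoff inequality (Tropp, 2012), its smallest eigenvalue on that space exceeds $p\varpi/2$, except with probability at most $2p\exp(-p\varpi/16)$. When it does, the network is connected and $\bar{\mathcal R}\le4/(np\varpi)$.

If $p\varpi^2\to\infty$, then $m_{12}\to\infty$ in probability, and
$$\mathbb EF_\nu\le2\sum_{k\ge1}\mathbb E(k^{-2\alpha-2}\wedge m_{12}^{-1})\to0$$
by dominated convergence. Theorem 1 completes the proof of (a).

For fixed $\varpi$, Hoeffding's inequality shows that all overlaps are of order $np$ with probability tending to one, and $\bar{\mathcal R}=O(1/(np))$ by the bound above. So the risk is of order $n^{-1}\wedge(np)^{-\beta}$, as for complete data. The expected number of fully observed $k\times k$ submatrices is at most $p^{2k}\varpi^{k^2}$. This tends to zero for $k=\lceil3\log p/\log(1/\varpi)\rceil$, which proves (b). ∎
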